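\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Choice of Distance in Misspecified ABC:\\ A Root-$n$ Metric and Fourth-Root Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no parameter value reproduces the observed summaries, accept/reject approximate Bayesian computation (ABC) with the Euclidean distance and a near-minimal tolerance has a non-Gaussian posterior of width $n^{-1/4}$. We ask how far this can be improved by changing only the distance. We construct an explicit metric that is uniformly close to any given norm and does not depend on the model, the data or $n$. Under it, the posterior concentrates at rate $n^{-1/2}$ on finitely many pseudo-true values. This holds in every smooth $k$-parameter model whose summaries satisfy a central limit theorem and a tail bound, for every fixed misspecification with interior pseudo-true values, at acceptance rates of order $n^{-k/2}$. Given a local limit theorem and a unique pseudo-true value, somewhat smaller acceptance rates yield a Bernstein--von Mises theorem for almost every limit of the observed summaries. Credible intervals then have nominal asymptotic coverage if the simulator has the right covariance for the summaries. The metric is not a norm, its rate is not uniform over models, and it slightly moves the pseudo-true value. We show in Gaussian examples that removing any one of these features brings back the rate $n^{-1/4}$, up to a logarithmic factor, at all polynomial acceptance rates.
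\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) performs inference on a parameter $\theta\in\Theta\subset\R^k$ by comparing the data $\y=(y_1,\dots,y_n)$ with pseudo-data $\z$ drawn from the model $P_\theta$. In its accept/reject form, one draws $\theta$ from a prior $\Pi$, draws $\z$ from $P_\theta$, and computes a distance $d(\eta(\z),\eta(\y))$ between $m$-dimensional summary statistics. The fraction $\alpha_n$ of draws with the smallest distances is retained. We suppose that $\eta(\z)$ and $\eta(\y)$ converge at rate $n^{-1/2}$ to limits $b(\theta)$ and $b_0$.

If $b_0=b(\theta_0)$ for some $\theta_0$, then under regularity conditions the ABC posterior is asymptotically Gaussian with width $n^{-1/2}$, provided $\alpha_n=o(n^{-k/2})$ \citep{FMRR,LF}. \citet{FRR} studied the misspecified case $b_0\notin b(\Theta)$. Their Theorem 1 allows any metric $d$ and gives concentration on a pseudo-true value, the minimizer of $d(b(\theta),b_0)$. Their Theorem 2 treats inner-product norms. It shows that, with a tolerance within $O(n^{-1/2})$ of the minimal distance, the posterior has width $n^{-1/4}$ and a non-Gaussian limit, and its credible sets are not calibrated. The slow rate arises because $d(b(\theta),b_0)$ grows quadratically away from its minimizer, while simulation noise perturbs it by $n^{-1/2}$.

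The gap in generality between these two theorems leaves open whether the slow rate belongs to misspecified ABC or only to the distances usually used with it. The next example shows what is at stake.

\medskip
\noindent\textbf{Example 1:} The assumed model is $z_1,\dots,z_n$ iid $\mathcal N(b(\theta),I_2)$ with $b(\theta)=(\cos\theta,\sin\theta)^\intercal$, a signal of unit amplitude and unknown phase. The prior on the angle $\theta$ is uniform and $\eta$ is the sample mean. The data are iid $\mathcal N(b_0,I_2)$, so the model is misspecified when $\|b_0\|\ne1$. We show below that, whichever norm is chosen, for most $b_0$ the posterior has width at least of order $(n\log n)^{-1/4}$ at every polynomial acceptance rate. Now put
\begin{equation}\label{eq:f}
f(x)=\sum_{j\ge1}\frac1{j!}\,\dist(x,G_j)^{1/2},\qquad G_j=(j!)^{-3}\,\mathbb Z,
\end{equation}
and add $\lambda\sum_if(\eta_i(\z)-\eta_i(\y))$ to the norm, for any $\lambda>0$. With $\alpha_n=n^{-1/2}$, the posterior then concentrates at rate $n^{-1/2}$ on a finite set, for every $b_0\in\R^2$.\hfill$\square$
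\medskip

Our main result is that the same correction works in every dimension and every regular model, as long as the pseudo-true values are interior. The function $f$ has a cusp at each rational number. We prove that at every pseudo-true value, enough coordinates of $b(\theta)-b_0$ are rational to identify $\theta$ locally. Asymptotically, ABC then behaves as it would in a correctly specified model that uses only these summaries, with their biases removed. We complement this with lower bounds, two of which apply to every discrepancy between $\z$ and $\y$ that is chosen without reference to the model.

Several authors have bounded the excess distance under misspecified ABC posteriors \citep{Ridgway,Bernton,Frazier,LDA}. For a criterion with quadratic growth, an excess of order $n^{-1/2}$ again locates $\theta$ only to within $n^{-1/4}$. Existing remedies use the model or alter the algorithm. One can reduce the summaries to $k$ learned ones \citep{FP}, add parameters that absorb the mismatch \citep{WFLD}, or pass to an adjusted synthetic likelihood, which has a calibrated Gaussian limit \citep{FND}. The distance can also be tuned to the simulator \citep{Prangle,WN}. We know of no earlier fixed distance that gives accept/reject ABC the rate $n^{-1/2}$ across regular misspecified models.

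The function \eqref{eq:f} is of Takagi--van der Waerden type. Functions of one variable that are subdifferentiable only on a countable dense set are known from \citet{BGW} and \citet{GS}, and we borrow the idea from them. The attraction of minimizers to square-root cusps is also familiar from bridge estimation \citep{KF}. The additional step here is to show that cusps in different coordinates cannot cancel along any smooth submanifold.

Section 2 introduces the metric and derives the concentration rate and limiting shape of the posterior. Section 3 gives the lower bounds, and Section 4 discusses the results. All proofs are in the appendix.

\section{A Metric with Standard Asymptotics}

We write $P_0$ for the law of $\y$, $\pi$ for the prior density, $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The symbol $\lesssim$ denotes inequality up to a constant. For $S\subset\{1,\dots,m\}$, the subscript $S$ selects coordinates of a vector, rows of a Jacobian, or a principal submatrix of a covariance matrix. Put
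\[
Z_n=\sqrt n\{\eta(\z)-b(\theta)\},\qquad \zeta_n=\sqrt n\{\eta(\y)-b_0\}.
\]
The ABC posterior with acceptance rate $\alpha_n\in(0,1)$ is
\begin{equation}\label{eq:post}
\Pi_{\alpha_n}[A\mid\y]=\alpha_n^{-1}\int_AE_\theta K(\z)\,d\Pi(\theta).
\end{equation}
Here $K(\z)$ equals one if the distance is below a tolerance $\epsilon_n$, zero if it is above $\epsilon_n$, and a constant in $[0,1]$ in case of equality. The tolerance and the constant depend on $\y$ and are chosen so that \eqref{eq:post} has mass one. Each accepted draw costs $1/\alpha_n$ simulations on average.

\subsection{The Metric and Its Pseudo-True Values}

Fix any norm $\|\cdot\|_\circ$ on $\R^m$ and any $\lambda>0$, and define
\begin{equation}\label{eq:d}
d_\lambda(s,t)=\|s-t\|_\circ+\lambda\sum_{i=1}^mf(s_i-t_i).
\end{equation}
The function $f$ is continuous, even and subadditive, with $f(0)=0$ and $0\le f<1$. Hence $d_\lambda$ is a translation-invariant metric that differs from the norm by at most $m\lambda$. ABC is run with $d_\lambda$ throughout Section 2. We impose the following condition on the model.

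\medskip
\noindent\textbf{[A1]} The set $\Theta$ is closed, $b$ is continuous, and $\{\theta:\|b(\theta)\|\le R\}$ is bounded for each $R$. On the interior of $\Theta$, the map $b$ is twice continuously differentiable with Jacobian of rank $k$, and $\pi$ is continuous and positive.
\medskip

Let $\epsilon^*=\min_\theta d_\lambda(b(\theta),b_0)$, and let $\Theta^*$ be the set of minimizers, or pseudo-true values. Call $b_0$ \emph{admissible} if $\Theta^*$ lies in the interior of $\Theta$. To each interior $\theta^*\in\Theta^*$ we attach
\[
u=b(\theta^*)-b_0,\qquad J=\nabla_\theta b(\theta^*),\qquad S=\{i:u_i\in\Q\}.
\]
Let $\mathcal I$ be the set of $x\in\R$ with $\dist(x,G_j)\ge j^{-2}(j!)^{-3}$ for all large $j$. It consists of irrationals, and it has full measure by the Borel--Cantelli lemma. Call $\theta^*$ \emph{regular} if every $u_i$ belongs to $\Q\cup\mathcal I$. In a correctly specified model $u=0$, so $\theta^*$ is regular and $S$ contains all the summaries.

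\begin{theorem}\label{th:geom}
Assume \textbf{[A1]}.
\begin{itemize}
\item[\textbf{(i)}] For every admissible $b_0$, the set $\Theta^*$ is finite and $J_S$ has rank $k$ at each of its points. Moreover, for some $c>0$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:growth}
d_\lambda(b(\theta),b_0)\ge\epsilon^*+c\,\Delta(\theta)^{1/2},\qquad \Delta(\theta)=\min\{1,\dist(\theta,\Theta^*)\}.
\end{equation}
\item[\textbf{(ii)}] For Lebesgue-almost every admissible $b_0$, each $\theta^*\in\Theta^*$ is regular and has $|S|=k$.
\item[\textbf{(iii)}] Suppose that $b$ is injective, $m>k$ and $\|u\|_\circ=(u^\intercal Wu)^{1/2}$. Then, for almost every positive-definite $W$, the pseudo-true value is unique for almost every admissible $b_0$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) has no exceptional set and needs no transversality or Hessian condition. The pseudo-true values also stay close to those of the original norm, since each minimizes $\|b(\theta)-b_0\|_\circ$ to within $m\lambda$. In particular, suppose the norm is Euclidean and has a unique interior pseudo-true value with positive-definite Hessian, as in \citet{FRR}. Then $b_0$ is admissible for small $\lambda$, and $\Theta^*$ lies within $O(\sqrt\lambda)$ of that value.
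\end{remark}

\subsection{Posterior Concentration}

The next conditions concern the summaries. They are of the kind used by \citet{FMRR} for correctly specified models.

\medskip
\noindent\textbf{[A2]} The point $b_0$ is admissible and $\zeta_n=O_{P_0}(1)$.

\medskip
\noindent\textbf{[A3]} There are $\kappa>k$ and $t_0>0$ such that $P_\theta[\|Z_n\|\ge t]\le c(\theta)t^{-\kappa}$ for $0<t\le t_0\sqrt n$. The function $c(\cdot)$ is $\Pi$-integrable and bounded near $\Theta^*$.

\medskip
\noindent\textbf{[A4]} If $\theta_n\to\theta^*\in\Theta^*$, then under $P_{\theta_n}$ the vector $Z_n$ converges in law to $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma(\theta^*)$ is positive definite.
\medskip

For $\theta^*\in\Theta^*$ and $h\in\R^S$, define
\[
\gamma(h)=\lambda\sum_{i\in S}\Lambda(u_i)|h_i|^{1/2},\qquad\Lambda(x)=\sum_{j:\,x\in G_j}\frac1{j!}.
\]
The grids $G_j$ increase to $\Q$, so $\Lambda(x)>0$ exactly when $x$ is rational. By Theorem \ref{th:geom} we may also define
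\[
V=(J_S^\intercal\Sigma_S^{-1}J_S)^{-1},\qquad B=VJ_S^\intercal\Sigma_S^{-1}.
\]
When $\theta^*$ is unique, $\Pi_n^*$ denotes the ABC posterior law of $\sqrt n(\theta-\theta^*)$.

\begin{theorem}\label{th:rate}
Assume \textbf{[A1]}--\textbf{[A4]} and $n^{k/2}\alpha_n\to\delta\in(0,\infty)$.
\begin{itemize}
\item[\textbf{(i)}] For every $M_n\to\infty$,
\[
\Pi_{\alpha_n}\big[\dist(\theta,\Theta^*)>M_n/\sqrt n\;\big|\;\y\big]=o_{P_0}(1).
\]
\item[\textbf{(ii)}] If $\Theta^*=\{\theta^*\}$, then $\|\Pi_n^*-Q_\delta(\cdot\mid\zeta_n)\|_{TV}=o_{P_0}(1)$. Here $Q_\delta(\cdot\mid\zeta)$ has density
\[
x\mapsto\delta^{-1}\pi(\theta^*)\Pr[\gamma(J_Sx+Z_S-\zeta_S)\le t],
\]
where $t>0$ is the unique value for which this integrates to one. As $\delta\downarrow0$, the law $Q_\delta(\cdot\mid\zeta)$ converges in total variation to $\mathcal N(B\zeta_S,V)$.
\end{itemize}
\end{theorem}

\begin{remark}
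The limit has the same form as under correct specification \citep[Theorem 2(ii)]{FMRR}, with summaries $\eta_S$ and distance $\gamma$. The acceptance rate has the same order too. The user does not need to know $\epsilon^*$, the set $S$, or whether the model is misspecified.
\end{remark}

\subsection{Asymptotic Normality and Coverage}

For a Gaussian limit along an explicit sequence $\alpha_n$, we need a local limit theorem, as one does under correct specification.

\medskip
\noindent\textbf{[A5]} For large $n$, the vector $Z_n$ has a density $p_{n,\theta}$ under $P_\theta$. For every $\kappa>0$, we have $p_{n,\theta}(z)\le C_\kappa(1+\|z\|)^{-\kappa}$ uniformly in $n$ and $\theta$. If $\theta_n\to\theta^*$, then $p_{n,\theta_n}$ converges uniformly to the density of $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.

\begin{theorem}\label{th:bvm}
Assume \textbf{[A1]}, \textbf{[A2]} and \textbf{[A5]}, and that the pseudo-true value is unique and regular. If $n^{-a}\le\alpha_n=o(n^{-k/2})$ for some $a<3k/4$, then
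\[
\big\|\Pi_n^*-\mathcal N(B\zeta_{n,S},V)\big\|_{TV}=o_{P_0}(1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $\zeta_n$ converges in law to $\mathcal N(0,\Sigma_0)$ with $\Sigma_0$ positive definite, and let $V_0=B\Sigma_{0,S}B^\intercal$. The equal-tailed credible interval of level $1-\beta$ for the coordinate $\theta_j$ contains $\theta_j^*$ with limiting probability
\[
2\Phi\Big(\Phi^{-1}(1-\beta/2)\sqrt{V_{jj}/V_{0,jj}}\Big)-1.
\]
This equals $1-\beta$ if $\Sigma_{0,S}=\Sigma_S$, and is at least $1-\beta$ if $\Sigma_S-\Sigma_{0,S}$ is positive semidefinite.
\end{corollary}

\begin{remark}
The incompatibility $\epsilon^*>0$ therefore does not by itself spoil coverage. What remains is the sandwich mismatch, which also affects exact posteriors \citep{KV}. For instance, in the normal example of \citet{FRR} the assumed variance is one and the true variance is $\sigma^2$. There $V=1$ and $V_0=\sigma^2$, as for the exact posterior.
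\end{remark}

\noindent\textbf{Example 1 (Continued):} We read $\theta$ modulo $2\pi$, which does not affect the proofs and makes every $b_0$ admissible. Both $Z_n$ and $\zeta_n$ are standard normal, so Theorem \ref{th:rate}(i) holds for all $b_0$. For almost every inner-product norm $\|\cdot\|_\circ$ and almost every $b_0$, Theorem \ref{th:bvm} applies with, say, $\alpha_n=n^{-2/3}$. The variance $V$ is $1/\sin^2\theta^*$ if $S=\{1\}$ and $1/\cos^2\theta^*$ if $S=\{2\}$. In both cases the credible intervals have nominal asymptotic coverage.\hfill$\square$

\section{Lower Bounds}

One might hope to obtain Theorem \ref{th:rate} with a norm, or uniformly over models, or around the Euclidean pseudo-true value. This section rules out each of these at polynomial acceptance rates.

\subsection{Norms}

The corners of a norm such as $\ell_1$ can make the criterion grow linearly at some pseudo-true values. In a curved model this cannot happen for all $b_0$, even if the norm is designed for that model.

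\begin{theorem}\label{th:norm}
In Example 1, run ABC with any fixed norm on $\R^2$. There is a measurable set $E$, which occupies at least the fraction $(1-1/R)^2$ of the disc $\{\|b_0\|\le R\}$ for every $R>1$, with the following property. If $b_0\in E$, then the pseudo-true value is unique, and whenever $\alpha_n\ge n^{-A}$ for some $A>0$, the ABC posterior density satisfies
\[
\sup_\theta\pi_{\alpha_n}(\theta\mid\y)=O_{P_0}\big((n\log n)^{1/4}\big).
\]
In particular, the posterior mass of any set of Lebesgue measure $o((n\log n)^{-1/4})$ tends to zero, even if the set depends on the data.
\end{theorem}

\subsection{Arbitrary Discrepancies}

We now replace $d(\eta(\z),\eta(\y))$ by any real-valued measurable function $\mathcal D_n(\z,\y)$. It may depend on $n$ and on the full samples, and it need not be a metric. We require only that the same function be used for all models in the following family. The tolerance is still chosen separately for each model, through \eqref{eq:post}.

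\medskip
\noindent\textbf{Example 2:} The data are iid $\mathcal N(0,I_2)$ and the prior density is $\frac12e^{-|\theta|}$ on $\R$. Let $e_\varphi=(\cos\varphi,\sin\varphi)^\intercal$ and $e_\varphi^\perp=(-\sin\varphi,\cos\varphi)^\intercal$. For an angle $\varphi$ and $\rho\in[0,1]$, model $(\varphi,\rho)$ generates $z_1,\dots,z_n$ iid $\mathcal N(b_{\varphi,\rho}(\theta),I_2)$, where
\[
b_{\varphi,\rho}(\theta)=\rho\,e_\varphi+\theta\,e_\varphi^\perp.
\]
Each model is a line at distance $\rho$ from the true mean. The Euclidean pseudo-true value is always $0$, and it is the true value when $\rho=0$. With the sample mean as summary, Theorem \ref{th:rate}(i) applies to every one of these models.\hfill$\square$
\medskip

Say that a posterior is \emph{$w$-concentrated at $c$} if $\Pi_{\alpha_n}[\,|\theta-c|\le w\mid\y]\ge0.95$ with $P_0$-probability greater than $1/2$. Put
\[
r_n=(n\ell_n)^{-1/4},\qquad\ell_n=\log\big(e+n^{-1/4}/\alpha_n\big).
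\]

\begin{theorem}\label{th:all}
In Example 2, let the discrepancies $\mathcal D_n$ and the acceptance rates $\alpha_n$ be arbitrary.
\begin{itemize}
\item[\textbf{(i)}] Let $n\ge8$, and let $c(\varphi,\rho)$ be any real function, possibly depending on $n$, with $c(\varphi,0)=0$. Then, for some $(\varphi,\rho)$, the posterior is not $(r_n/25)$-concentrated at $c(\varphi,\rho)$.
\item[\textbf{(ii)}] For each $\rho\in(0,1]$ and almost every $\varphi$, there are infinitely many $n$ for which the posterior is not $(\sqrt\rho\,r_n/6)$-concentrated at $0$.
\end{itemize}
Conversely, take the Euclidean distance between sample means and $\alpha_n=n^{-1/4}$. Then there is a constant $C$ such that, for all large $n$, every model has a posterior that is $Cr_n$-concentrated at $0$.
\end{theorem}

\begin{remark}
Part (i) allows any definition of the pseudo-true value that returns the true value in correctly specified models. If $\alpha_n\ge n^{-A}$, then $r_n\gtrsim(n\log n)^{-1/4}$. On this family, the rate in Theorem 2 of \citet{FRR} is thus the best uniform rate among all such discrepancies, up to the logarithm. Uniform concentration at rate $n^{-1/2}$ would require $\log(1/\alpha_n)\gtrsim n$.
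\end{remark}

\begin{remark}
Part (ii) is a pointwise statement. If the target must be the Euclidean pseudo-true value, no discrepancy improves on the order $r_n$ outside a null set of models. Some displacement of the target is therefore needed in Theorem \ref{th:rate}, although it can be made arbitrarily small through $\lambda$.
\end{remark}

\section{Discussion}

Whether misspecified ABC must be slow depends on the order of the quantifiers. A single metric gives the rate $n^{-1/2}$ for each fixed regular model and admissible $b_0$, and under the conditions of Theorem \ref{th:bvm} it also gives a Gaussian limit. No pointwise fourth-root lower bound can therefore hold for general metrics. Yet at each sample size, every discrepancy that ignores the model is no better than $r_n$ on one of the lines of Example 2. A similar gap between pointwise and uniform behavior is known for superefficient and sparse estimators \citep{LP}.

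We regard $d_\lambda$ as a statement about what is possible, and do not propose it as a default. The weights $\Lambda(u_i)$ may be tiny, in which case very large samples are needed before the limit is relevant. The set $S$ is determined by arithmetic properties of the residual and need not contain the most informative summaries. For practice, Theorem \ref{th:all} shows that uniform gains at polynomial cost must come from adapting the discrepancy to the simulator or from leaving the accept/reject scheme.

\begin{thebibliography}{99}
\small
\bibitem[Bernton et~al.(2019)]{Bernton} Bernton, E., Jacob, P.~E., Gerber, M. and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81, 235--269.
\bibitem[Borwein et~al.(1998)]{BGW} Borwein, J.~M., Girgensohn, R. and Wang, X. (1998). On the construction of H\"older and proximal subderivatives. \emph{Canad. Math. Bull.}, 41, 497--507.
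\bibitem[Fearnhead and Prangle(2012)]{FP} Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B}, 74, 419--474.
\bibitem[Frazier(2020)]{Frazier} Frazier, D.~T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.
\bibitem[Frazier et~al.(2018)]{FMRR} Frazier, D.~T., Martin, G.~M., Robert, C.~P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105, 593--607.
\bibitem[Frazier et~al.(2021)]{FND} Frazier, D.~T., Nott, D.~J. and Drovandi, C. (2021). Synthetic likelihood in misspecified models. arXiv:2104.03436.
\bibitem[Frazier et~al.(2020)]{FRR} Frazier, D.~T., Robert, C.~P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B}, 82, 421--444. arXiv:1708.01974.
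\bibitem[Fremlin(2001)]{Fremlin} Fremlin, D.~H. (2001). \emph{Measure Theory, Volume 2}. Torres Fremlin.
\bibitem[G\'ora and Stern(2011)]{GS} G\'ora, P. and Stern, R.~J. (2011). Subdifferential analysis of the Van der Waerden function. \emph{J. Convex Anal.}, 18, 699--705.
\bibitem[Kleijn and van~der Vaart(2012)]{KV} Kleijn, B.~J.~K. and van der Vaart, A.~W. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electron. J. Stat.}, 6, 354--381.
\bibitem[Knight and Fu(2000)]{KF} Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Ann. Statist.}, 28, 1356--1378.
\bibitem[Leeb and P\"otscher(2008)]{LP} Leeb, H. and P\"otscher, B.~M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics}, 142, 201--211.
\bibitem[Legramanti et~al.(2022)]{LDA} Legramanti, S., Durante, D. and Alquier, P. (2022). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. arXiv:2206.06991.
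\bibitem[Li and Fearnhead(2018)]{LF} Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105, 285--299.
\bibitem[Prangle(2017)]{Prangle} Prangle, D. (2017). Adapting the ABC distance function. \emph{Bayesian Anal.}, 12, 289--309.
\bibitem[Ridgway(2017)]{Ridgway} Ridgway, J. (2017). Probably approximate Bayesian computation: nonasymptotic convergence of ABC under misspecification. arXiv:1707.05987.
\bibitem[Rockafellar and Wets(1998)]{RW} Rockafellar, R.~T. and Wets, R.~J.-B. (1998). \emph{Variational Analysis}. Springer.
\bibitem[Wang and Nott(2026)]{WN} Wang, Y. and Nott, D.~J. (2026). Learning the distance for ABC and localized neural posterior estimation. arXiv:2606.22981.
\bibitem[Weerasinghe et~al.(2025)]{WFLD} Weerasinghe, C., Frazier, D.~T., Loaiza-Maya, R. and Drovandi, C. (2025). Robustifying approximate Bayesian computation. arXiv:2504.04733.
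\end{thebibliography}

\appendix
\section{Proofs of Main Results}

Write $D(u)=d_\lambda(u,0)$ and $f_j(x)=\dist(x,G_j)^{1/2}$. The constant $C$ may change from line to line. Since $|f_j(x+h)-f_j(x)|\le|h|^{1/2}$, we have
\begin{equation}\label{eq:holder}
|D(u+h)-D(u)|\le C\|h\|^{1/2}\qquad\text{for all $u$ and all }\|h\|\le1.
\end{equation}

\begin{lemma}\label{lem:exp}
At an interior $\theta^*\in\Theta^*$, as $h\to0$,
\[
D(u+h)=\epsilon^*+\gamma(h_S)+o(\|h\|^{1/2}).
\]
If $\theta^*$ is regular, the remainder is $O(\|h\|^{3/4})$.
\end{lemma}

\begin{proof}
The norm contributes $O(\|h\|)$, so it suffices to expand $f$ at a real number $x$. For real $h$, let
\[
R_j(h)=f_j(x+h)-f_j(x)-1_{\{x\in G_j\}}|h|^{1/2}.
\]
Then $|R_j(h)|\le|h|^{1/2}$ and $f(x+h)-f(x)=\Lambda(x)|h|^{1/2}+\sum_jR_j(h)/j!$.

If $x\in G_j$, then $R_j(h)=0$ for $|h|\le(j!)^{-3}/2$, and so $|R_j(h)|\le2(j!)^{3/4}|h|^{3/4}$ for all $h$. If $x\notin G_j$, then $|R_j(h)|\le|h|/f_j(x)$. Taking the geometric mean with the bound $|h|^{1/2}$ gives $|R_j(h)|\le f_j(x)^{-1/2}|h|^{3/4}$.

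Thus each $R_j(h)$ is $o(|h|^{1/2})$, and dominated convergence proves the first claim. If $x\in\Q\cup\mathcal I$, the coefficients of $|h|^{3/4}$ above are $O(j^{1/2}(j!)^{3/4})$. These are summable against $1/j!$, which proves the second claim.
\end{proof}

\subsection*{Proof of Theorem \ref{th:geom}}

\begin{proof}
\textbf{(i)} By \textbf{[A1]}, the set $\Theta^*$ is nonempty and compact. Fix $\theta^*\in\Theta^*$, and suppose that $J_Sv=0$ for some $v\ne0$. This includes the case of empty $S$. Let $w=Jv$ and $I=\{i:w_i\ne0\}$. The set $I$ is nonempty because $J$ has rank $k$, and $u_i$ is irrational for every $i\in I$.

Put $\Psi(t)=\sum_{i\in I}f(u_i+tw_i)$. Since $b(\theta^*+tv)-b_0=u+tw+O(t^2)$, inequality \eqref{eq:holder} gives
\[
0\le D(b(\theta^*+tv)-b_0)-D(u)\le\lambda\{\Psi(t)-\Psi(0)\}+C|t|
\]
for small $|t|$. Hence
\begin{equation}\label{eq:calm}
\Psi(t)-\Psi(0)\ge-C|t|\qquad\text{for small }|t|.
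\end{equation}
We contradict this by evaluating $\Psi$ at a random point with mean zero.

Fix a large integer $l$. Let $-a<0<a'$ be the times nearest to zero, on either side, at which $u_i+tw_i\in G_l$ for some $i\in I$. Then $a,a'\lesssim(l!)^{-3}$. Replacing $v$ by $-v$ if necessary, assume $a\le a'$. Let $T$ equal $-a$ with probability $a'/(a+a')$, and $a'$ otherwise. Then $ET=0$ and $E|T|\le2a$. We bound
\[
e_{ij}=Ef_j(u_i+Tw_i)-f_j(u_i),\qquad i\in I,\ j\ge1,
\]
in three ways.

First let $j\le l$. As $G_j\subset G_l$, the point $u_i+tw_i$ stays between two consecutive points of $G_j$ for $t\in[-a,a']$. The function $f_j$ is concave there, being the square root of a tent function. Jensen's inequality gives $e_{ij}\le0$.

Next choose $i_0\in I$ with $u_{i_0}-aw_{i_0}\in G_l$. Because $a\le a'$, this is a nearest point of $G_l$ to $u_{i_0}$, so $f_l(u_{i_0})=(a|w_{i_0}|)^{1/2}$. On the other hand,
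\[
Ef_l(u_{i_0}+Tw_{i_0})\le\frac a{a+a'}\{(a+a')|w_{i_0}|\}^{1/2}\le2^{-1/2}(a|w_{i_0}|)^{1/2}.
\]
Therefore $e_{i_0l}\le-c_0a^{1/2}$, where $c_0=(1-2^{-1/2})\min_{i\in I}|w_i|^{1/2}$ does not depend on $l$.

Finally, for $j>l$ we have $e_{ij}\le E|Tw_i|^{1/2}\le(2a|w_i|)^{1/2}$, and $\sum_{j>l}1/j!\le1/(l\cdot l!)$.

Adding these bounds and using \eqref{eq:calm},
\[
-2Ca\le E\Psi(T)-\Psi(0)\le-\frac{a^{1/2}}{l!}\Big(c_0-\frac Cl\Big).
\]
For large $l$ this forces $a\gtrsim(l!)^{-2}$, contradicting $a\lesssim(l!)^{-3}$. Hence $J_S$ has rank $k$.

Since $\gamma(h)\gtrsim\|h\|^{1/2}$ on $\R^S$, Lemma \ref{lem:exp} now gives $D(b(\theta)-b_0)-\epsilon^*\gtrsim\|\theta-\theta^*\|^{1/2}$ near $\theta^*$. So every point of the compact set $\Theta^*$ is isolated, and $\Theta^*$ is finite. Outside any neighborhood of $\Theta^*$, condition \textbf{[A1]} keeps $D(b(\theta)-b_0)-\epsilon^*$ bounded away from zero. This proves \eqref{eq:growth}.

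\smallskip
\textbf{(ii)} Let $S_0$ be a set of $k$ indices. Cover the interior points at which $\nabla_\theta b_{S_0}$ is invertible by countably many open sets $O$, on each of which $b_{S_0}$ is a diffeomorphism. For $q\in\Q^k$, the equation $b_{S_0}(\theta)-b_{0,S_0}=q$ has at most one solution in $O$. Where it exists, this solution is a continuous function $\vartheta(b_{0,S_0})$ of $b_{0,S_0}$ alone.

There are countably many such functions. By (i), every pseudo-true value of an admissible $b_0$ is given by one of them. For $i\notin S_0$, Fubini's theorem in the coordinate $b_{0,i}$ shows that $b_i(\vartheta(b_{0,S_0}))-b_{0,i}\in\mathcal I$ for almost every $b_0$. This proves (ii), with a null set that does not depend on the norm.

\smallskip
\textbf{(iii)} If $b_0\in b(\Theta)$, uniqueness follows from injectivity, so assume $b_0\notin b(\Theta)$. The minimum $\epsilon^*$ is continuous in $(W,b_0)$ and concave in $W$. It is therefore differentiable in $W$ at almost every $(W,b_0)$.

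At such a point, each pseudo-true value gives a smooth function $W\mapsto D(u)$ that touches $\epsilon^*$ from above. The gradient of $\epsilon^*$ is thus $uu^\intercal/(2\|u\|_\circ)$, which determines $u$ up to sign. Two distinct pseudo-true values $\theta,\theta'$ must then have opposite residuals, and hence the same set $S$.

By (ii) we may assume $|S|=k<m$. Both $\theta$ and $\theta'$ are given by functions of $b_{0,S}$ from the countable family above. For $i\notin S$ they satisfy $2b_{0,i}=b_i(\theta)+b_i(\theta')$, which confines $b_0$ to a null set. Fubini's theorem completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{th:rate}}

\begin{proof}
The posterior depends on $\y$ only through $\zeta_n$. Convergence along every deterministic sequence $\zeta_n\to\zeta$ implies that the limit is continuous in $\zeta$ and that the convergence is uniform on compact sets. By \textbf{[A2]}, it therefore suffices to treat such a sequence.

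For $t>0$ define
\[
L_n(\theta,t)=P_\theta\big[d_\lambda(\eta(\z),\eta(\y))\le\epsilon^*+tn^{-1/4}\big],\qquad d\mu_n^t(\theta)=\alpha_n^{-1}L_n(\theta,t)\,d\Pi(\theta).
\]
The acceptance regions are nested, so
\begin{equation}\label{eq:sandwich}
\mu_n^{t'}(\Theta)<1<\mu_n^{t''}(\Theta)\quad\Longrightarrow\quad\mu_n^{t'}\le\Pi_{\alpha_n}[\,\cdot\mid\y]\le\mu_n^{t''}.
\end{equation}

We first bound the tails. Let $h=(Z_n-\zeta_n)/\sqrt n$, so that $\eta(\z)-\eta(\y)=b(\theta)-b_0+h$. Consider the event in $L_n(\theta,t)$. If $\|h\|\le1$, then \eqref{eq:growth} and \eqref{eq:holder} give $c\Delta(\theta)^{1/2}\le tn^{-1/4}+C\|h\|^{1/2}$. If $\|h\|>1$, then $\Delta(\theta)\le\|h\|$. For bounded $t$, the event therefore implies
\begin{equation}\label{eq:local}
\sqrt n\,\Delta(\theta)\le C(1+\|Z_n\|).
\end{equation}
Take $C\ge1/t_0$. Then \textbf{[A3]} gives
\begin{equation}\label{eq:dom}
L_n(\theta,t)\lesssim c(\theta)\{\sqrt n\,\Delta(\theta)\}^{-\kappa}\qquad\text{whenever }\sqrt n\,\Delta(\theta)\ge2C.
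\end{equation}
Choose small disjoint balls around the points of $\Theta^*$. The $\mu_n^t$-mass outside them is $O(n^{(k-\kappa)/2})=o(1)$.

In the ball around $\theta^*$, write $\theta=\theta^*+x/\sqrt n$ and
\begin{equation}\label{eq:H}
H_n=\sqrt n\{\eta(\z)-\eta(\y)-u\}=\sqrt n\{b(\theta)-b(\theta^*)\}+Z_n-\zeta_n.
\end{equation}
For fixed $x$, condition \textbf{[A4]} shows that $H_n$ converges in law to $Jx+Z-\zeta$. By Lemma \ref{lem:exp},
\[
n^{1/4}\{d_\lambda(\eta(\z),\eta(\y))-\epsilon^*\}=\gamma(H_{n,S})+o_P(1).
\]
The level sets of $\gamma$ are Lebesgue-null. Writing $\phi_S$ for the $\mathcal N(0,\Sigma_S)$ density, we obtain
\begin{equation}\label{eq:L}
L_n(\theta,t)\to L_{\theta^*}(x,t):=\int_{\{\gamma(h)\le t\}}\phi_S(h+\zeta_S-J_Sx)\,dh.
\end{equation}
By \eqref{eq:dom}, the left side is at most $C(1+\|x\|)^{-\kappa}$, which is integrable. In the variable $x$, the restriction of $\mu_n^t$ to the ball thus converges in total variation to the measure with density $\delta^{-1}\pi(\theta^*)L_{\theta^*}(x,t)$.

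The function $h\mapsto\int\phi_S(h+\zeta_S-J_Sx)\,dx$ is positive and bounded, because $J_S$ has rank $k$. It is invariant under translation by the range of $J_S$, so its integral is infinite. Hence $\lim_n\mu_n^t(\Theta)$ is continuous and strictly increasing in $t$, from $0$ to $\infty$, and it equals one at a unique $t$. Apply \eqref{eq:sandwich} with $t'<t<t''$. The upper bound gives (i), and letting $t',t''\to t$ gives the first claim of (ii).

As $\delta\downarrow0$ we have $t\downarrow0$. By \eqref{eq:L} and dominated convergence, $L_{\theta^*}(x,t)/\mathrm{Vol}\{\gamma\le t\}$ then converges in $L^1(dx)$ to $\phi_S(\zeta_S-J_Sx)$. This function of $x$ is proportional to the $\mathcal N(B\zeta_S,V)$ density.
\end{proof}

\subsection*{Proof of Theorem \ref{th:bvm} and Corollary \ref{cor}}

\begin{proof}
Keep the preceding notation, with $\zeta_n\to\zeta$ deterministic. Necessarily $a>k/2$, so $\xi=3/8-a/(2k)$ lies in $(0,1/8)$. Let $v(t)=\mathrm{Vol}\{\gamma\le t\}=v(1)t^{2|S|}$, and define $t_n$ by
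\[
v(t_n)\,\pi(\theta^*)\int\phi_S(\zeta_S-J_Sx)\,dx=n^{k/2}\alpha_n.
\]
Then $t_n\to0$. Since $|S|\ge k$, we also have $t_n\gtrsim n^{(k/2-a)/(2k)}=n^{\xi-1/8}$.

Fix $s>0$ and consider the level $t=st_n$. By \textbf{[A5]}, the event $\|Z_n\|>n^\xi$ has probability $o(\alpha_n)$ uniformly in $\theta$. Including or excluding it changes $\mu_n^t$ by $o(1)$ in total variation. Off this event, \eqref{eq:local} shows that acceptance requires $\|x\|\le Cn^\xi$.

For $\|x\|\le Cn^\xi$ and $\|Z_n\|\le n^\xi$, we have $\|H_n\|\lesssim n^\xi$. The second part of Lemma \ref{lem:exp} then gives, uniformly,
\[
n^{1/4}\{d_\lambda(\eta(\z),\eta(\y))-\epsilon^*\}=\gamma(H_{n,S})+O(n^{3\xi/4-1/8})=\gamma(H_{n,S})+o(t_n).
\]
Up to a uniform error $o(\alpha_n)$, the likelihood $L_n(\theta,st_n)$ therefore lies between the two quantities
\[
1_{\{\|x\|\le Cn^\xi\}}\,P_\theta\big[\gamma(H_{n,S})\le\{s\pm o(1)\}t_n\big].
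\]

On this range of $x$, equation \eqref{eq:H} gives $H_n=Z_n+Jx-\zeta+o(1)$, where the error is deterministic and uniform because $2\xi<1/2$. After division by $v(t_n)$, each of the two probabilities is $\{s+o(1)\}^{2|S|}$ times an average of the density of $Z_{n,S}$ over a set shrinking to $\zeta_S-J_Sx$. This marginal density inherits the bounds and the uniform convergence in \textbf{[A5]}. So the averages converge to $\phi_S(\zeta_S-J_Sx)$ and are bounded by $C(1+\|x\|)^{-k-1}$.

By dominated convergence and the definition of $t_n$, the measure $\mu_n^{st_n}$, in the variable $x$, converges in total variation to $s^{2|S|}\mathcal N(B\zeta_S,V)$. Apply \eqref{eq:sandwich} with values of $s$ on either side of one, and let them tend to one. This proves the theorem.

For the corollary, the posterior probability of $\{\theta_j\le\theta_j^*\}$ is $\Phi(-(B\zeta_{n,S})_j/\sqrt{V_{jj}})+o_{P_0}(1)$, and $(B\zeta_{n,S})_j$ converges in law to $\mathcal N(0,V_{0,jj})$. The stated formula is the limiting probability that this posterior probability lies between $\beta/2$ and $1-\beta/2$. The last assertion follows from $B\Sigma_SB^\intercal=V$.
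\end{proof}

\subsection*{Proof of Theorem \ref{th:norm}}

We use two standard results. The first is Alexandrov's theorem. At almost every point, a finite convex function has a second-order Taylor expansion with a positive-semidefinite matrix $Q$, and its gradient is differentiable relative to its domain with derivative $Q$ \citep[Theorems 13.2 and 13.51]{RW}. The second is the change-of-variables formula. If $T$ is injective and differentiable relative to a measurable set $U\subset\R^2$, then $T(U)$ is measurable with area $\int_U|\det T'|$ \citep[263D]{Fremlin}.

\begin{proof}
Let $g$ be the norm, and let $U$ be the set of $u\ne0$ at which Alexandrov's conclusion holds. Since $g$ is convex and Lipschitz, each $u\in U$ has a constant $C_u$ such that
\begin{equation}\label{eq:alex}
0\le g(u+h)-g(u)-\langle\nabla g(u),h\rangle\le C_u\|h\|^2\qquad\text{for all }h.
\end{equation}
The gradient is nonzero, as $\langle\nabla g(u),u\rangle=g(u)$. Define
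\[
\nu=\nu(u)=\nabla g(u)/\|\nabla g(u)\|,\qquad T(u)=u+\nu(u),\qquad E=T(U).
\]

Let $b_0=T(u)$. Then $b_0-b(\theta)=u+\{\nu-b(\theta)\}$, and $\langle\nu,\nu-b(\theta)\rangle=\frac12\|\nu-b(\theta)\|^2$. By \eqref{eq:alex}, the unique point of the circle nearest to $b_0$ in the norm $g$ is $\nu$. In particular $b_0$ determines $u$, so $T$ is injective. If $\nu^\perp$ is a unit vector orthogonal to $\nu$, then
\[
T'(u)=I_2+\frac{\nu^\perp(\nu^\perp)^\intercal Q}{\|\nabla g(u)\|},\qquad\det T'(u)=1+\frac{(\nu^\perp)^\intercal Q\nu^\perp}{\|\nabla g(u)\|}\ge1.
\]
The image of $U\cap\{\|u\|\le R-1\}$ lies in the disc of radius $R$ and has area at least $\pi(R-1)^2$. This proves the claim about the size of $E$.

Now fix $b_0=T(u)$ and work on the event $\|\zeta_n\|\le\log n$, whose probability tends to one. We have $\eta(\y)-\eta(\z)=u+h$ with $h=\nu-b(\theta)+(\zeta_n-Z_n)/\sqrt n$. Put
\[
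x_n=\sqrt n\,\frac{\epsilon_n-g(u)}{\|\nabla g(u)\|}-\langle\nu,\zeta_n\rangle.
\]
By the lower bound in \eqref{eq:alex}, acceptance implies $-\langle\nu,Z_n\rangle\le x_n$. Hence $E_\theta K\le\Phi(x_n)$ for all $\theta$. It follows that $\Phi(x_n)\ge n^{-A}$, and so $x_n\ge-\sqrt{2A\log n}$.

Conversely, let $s_n=(n\log n)^{-1/4}$, and suppose that $\|b(\theta)-\nu\|\le s_n$ and $\|Z_n\|\le\log n$. By the upper bound in \eqref{eq:alex}, the draw is accepted whenever $-\langle\nu,Z_n\rangle<x_n-C/\sqrt{\log n}$. The inequality $(\log\Phi)'(x)\le1+\max(-x,0)$ shows that $\Phi(x_n-C/\sqrt{\log n})\gtrsim\Phi(x_n)$. Also, $P_\theta[\|Z_n\|>\log n]=o(n^{-A})$.

Thus $E_\theta K\gtrsim\Phi(x_n)$ on an arc of length at least $s_n$, which gives $\alpha_n\gtrsim s_n\Phi(x_n)$. The posterior density is at most $\Phi(x_n)/(2\pi\alpha_n)\lesssim1/s_n$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:all}}

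Put $\tau=r_n^2/3$. Two models that share a discrepancy have nested acceptance rules. The next lemma uses this to compare their posteriors.

\begin{lemma}\label{lem:comp}
Let $w\le r_n/4$. Suppose that two models in Example 2, with mean maps $b$ and $\tilde b$, have posteriors that are $w$-concentrated at $c$ and $\tilde c$. Let $|s|\le1$, and suppose that
\[
\|b(\theta)-\tilde b(\theta+s)\|\le\tau\qquad\text{whenever }|\theta-c|\le w\text{ or }|\theta+s-\tilde c|\le w.
\]
Then $|c+s-\tilde c|\le2w$.
\end{lemma}

\begin{proof}
Two events of probability greater than $1/2$ intersect, so we can fix a $\y$ for which both posteriors give mass at least $0.95$ to their intervals. The acceptance functions $K$ and $\tilde K$ threshold the same function $\mathcal D_n(\cdot,\y)$, so one dominates the other. The hypotheses are symmetric, and we assume $K\le\tilde K$.

Consider two mean vectors with $0<\|\mu-\tilde\mu\|\le\tau$, and let $\sigma=\sqrt n\|\mu-\tilde\mu\|\le1/(3\sqrt{\ell_n})$. Under the mean $\mu$, the log-likelihood ratio of $\tilde\mu$ to $\mu$ for the sample $\z$ is $\mathcal N(-\sigma^2/2,\sigma^2)$. It falls below $-1$ with probability
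\[
\Phi(\sigma/2-1/\sigma)\le e^{-1/(8\sigma^2)}\le e^{-\ell_n}\le\alpha_nn^{1/4}.
\]
Since $0\le K\le\tilde K\le1$, it follows that $E_{\tilde\mu}\tilde K\ge e^{-1}(E_\mu K-\alpha_nn^{1/4})$. This also holds when $\mu=\tilde\mu$.

Let $I=[c-w,c+w]$. We have $\pi(\theta+s)\ge e^{-1}\pi(\theta)$ and $\Pi(I)\le w\le n^{-1/4}/4$. The second posterior therefore gives the interval $I+s$ mass at least
\[
\frac{e^{-2}}{\alpha_n}\int_I\big(E_{b(\theta)}K-\alpha_nn^{1/4}\big)\pi(\theta)\,d\theta\ge e^{-2}(0.95-0.25)>0.05.
\]
Hence $I+s$ meets $[\tilde c-w,\tilde c+w]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
\textbf{(i)} Let $w=r_n/25$, and suppose that every posterior is $w$-concentrated at its value $c(\varphi,\rho)$. By \eqref{eq:post}, each interval $[c-w,c+w]$ has prior mass at least $0.95\alpha_n$, so the function $c$ is bounded. Call $p(\varphi,\rho)=b_{\varphi,\rho}(c(\varphi,\rho))$ the center of the line $(\varphi,\rho)$. Let $\beta=\tau/(5w)=5r_n/3$, which is at most one for $n\ge8$.

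We claim that rotating a line about its center through an angle of at most $\beta$ moves the center by at most $2w$, provided the line remains in the family. Let $p=p(\varphi,\rho)$, and put $\rho_\psi=\langle p,e_\psi\rangle$ and $\theta_\psi=\langle p,e_\psi^\perp\rangle$. The rotated line is $(\psi,\rho_\psi)$, and
\[
b_{\psi,\rho_\psi}(\theta_\psi+x)=p+xe_\psi^\perp.
\]
Here $\psi$ ranges over an interval of length at most $\beta$, with endpoint $\varphi$, on which $\rho_\psi\in[0,1]$. The signed displacement of the center is $g(\psi)=c(\psi,\rho_\psi)-\theta_\psi$. It is bounded, and $g(\varphi)=0$.

Since $d\theta_\psi/d\psi=-\rho_\psi$, the shift $s=\theta_{\psi'}-\theta_\psi$ satisfies $|s|\le\beta\le1$. Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:step}
|\psi-\psi'|\big(\max\{|g(\psi)|,|g(\psi')|\}+w\big)\le\tau\quad\Longrightarrow\quad|g(\psi)-g(\psi')|\le2w.
\end{equation}
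Join $\varphi$ to $\psi$ by a grid so fine that \eqref{eq:step} applies to all neighboring points. This is possible because $g$ is bounded. If $|g|\le2w$ at one grid point, then $|g|\le4w$ at the next. Since $5w\beta=\tau$, we can then apply \eqref{eq:step} to that next point and $\varphi$, which improves the bound to $2w$. The claim follows by induction.

Now start from the line $(0,1/2)$, whose center is $p_0=(1/2,c_0)^\intercal$ with $c_0=c(0,1/2)$. Assume $c_0\le0$; otherwise reverse the direction of rotation. Increase the angle from $0$ to $\pi$ in at most $\pi/\beta+1$ steps of size at most $\beta$, pivoting about the current center in each step. Stop as soon as the offset $\rho$ reaches zero.

As long as the lines remain in the family, the claim keeps every center within distance
\[
2w(\pi/\beta+1)=10\pi w^2/\tau+2w<1/4
\]
of $p_0$. The offset at angle $\psi$ is then at most $\langle p_0,e_\psi\rangle+1/4\le3/4$, so the lines do remain in the family until we stop. The offset varies continuously, and at $\psi=\pi$ it would be at most $-1/4$. It therefore reaches zero at some angle. The center of that line is the origin, because $c(\cdot,0)=0$. But the origin is at distance at least $1/2$ from $p_0$, a contradiction.

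\smallskip
\textbf{(ii)} Fix $\rho$ and let $w=\sqrt\rho\,r_n/6$. If the assertion fails, there are an $n_0$ and a set $F$ of angles of positive measure such that the posterior is $w$-concentrated at $0$ for all $\varphi\in F$ and $n\ge n_0$. By Steinhaus's theorem, the difference set $F-F$ contains a neighborhood of zero. For large $n$ we can therefore find $\varphi$ and $\varphi+\beta$ in $F$, where now $\beta=3w/\rho$.

These two lines cross at $b_{\varphi,\rho}(t)=b_{\varphi+\beta,\rho}(-t)$, where $t=\rho\tan(\beta/2)$. For large $n$ we have $3w/2\le t\le2w$. If $|\theta|\le w$ or $|\theta-2t|\le w$, then
\[
\|b_{\varphi,\rho}(\theta)-b_{\varphi+\beta,\rho}(\theta-2t)\|\le|\theta-t|\,\beta\le9w^2/\rho\le\tau.
\]
Lemma \ref{lem:comp} with $s=-2t$ gives $t\le w$, a contradiction.

\smallskip
For the converse, let $h_1,h_2$ be the coordinates of $(Z_n-\zeta_n)/\sqrt n$ in the basis $e_\varphi,e_\varphi^\perp$. Then
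\[
\|\eta(\z)-\eta(\y)\|^2-\rho^2=2\rho h_1+h_1^2+(\theta+h_2)^2.
\]
Work on the event $\|\zeta_n\|\le2$, which has probability $1-e^{-2}>1/2$. The event $\{\|Z_n\|\le2,\ |\theta|\le2n^{-1/4}\}$ has prior predictive probability $(1-e^{-2})(1-e^{-2n^{-1/4}})$, which exceeds $\alpha_n=n^{-1/4}$ for large $n$. Hence $\epsilon_n^2-\rho^2\le Cn^{-1/2}$.

Acceptance therefore implies $|\theta|\le Cn^{-1/4}(1+\|Z_n\|)$, with $C$ independent of the model. The posterior mass of $\{|\theta|>Mn^{-1/4}\}$ is then at most
\[
\int_M^\infty\Pr\big[C(1+\|Z_n\|)\ge x\big]\,dx.
\]
As $Z_n$ is standard normal, this is below $0.05$ for a large constant $M$. Since $\ell_n$ is constant here, the converse follows.
\end{proof}

\end{document}
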